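# FISTA can have no continuous-time limit for a whole ball of starting points

Claude

*Autonomous unpublished manuscript*

**Abstract.** The second order monotone inclusion associated to FISTA is used as a model of this algorithm, which starts with zero velocity. We show that the model can fail on an open set of starting points. For every friction parameter $b\ge0$ and every ball of the plane, we build a strongly convex $C^1$ function with the following properties. From every point of the ball, the inclusion has uncountably many solutions starting at rest, and the proximal FISTA iterates have no limit as the step size tends to zero. The gradient can be given the modulus of continuity $r\log^p(1/r)$ for any prescribed $p>2$, and this is impossible for $p=2$.

## 1 Setting

This note is about the Cauchy problem

$$\ddot x(t)+\frac bt\dot x(t)+\partial F(x(t))\ni0,\qquad x(0)=x_0,\quad \dot x(0)=0, \tag{1}$$

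where $F$ is convex and $b\ge0$. It is the formal limit, as $h\to0$, of the algorithm FISTA of Beck and Teboulle [5] with step $h^2$ and a proximal step on $F$:

$$x_{n+1}=\operatorname{prox}_{h^2F}\big(x_n+\alpha_n(x_n-x_{n-1})\big),\qquad x_{-1}=x_0. \tag{2}$$

We call $(\alpha_n)$ admissible if $\alpha_n\in[0,1]$ and $n(1-\alpha_n)\to b$. This covers the rule of [5], for which $b=3$, and the rule $n/(n+b)$. We write $x^h$ for the piecewise affine curve with $x^h(nh)=x_n$.

When $\nabla F$ is Lipschitz, Su, Boyd and Candès [16] proved that (1) is well posed and is the limit of Nesterov's method. Without this assumption, solutions were constructed by Apidopoulos, Aujol and Dossal [3], for a positive initial time. The note [1] shows that the decay $t^{-2b/3}$ is attained for $F=|x|$. The estimates of [1, 3] do not need uniqueness, and they do not say whether the algorithm follows a solution.

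Uniqueness is known to fail from special initial states when there are unilateral constraints, see Schatzman [15] and Ballard [4], and also the billiards of Halpern [11]. One may hope that such accidents disappear for a random starting point, and the theory of flows points in this direction. A force of bounded variation defines a unique flow for almost every position and velocity [2, 6]. Under enough Sobolev regularity, almost every individual trajectory is unique [8], although this fails for general Sobolev fields [7]. These results ignore null sets of the phase space, and FISTA starts in the null set $\{\dot x=0\}$.

Our main result is that a random starting point does not help. Set $\omega_p(r)=r\log^p(e^p+1/r)$, an increasing function, and consider the condition

$$|\nabla F(x)-\nabla F(x')|\le C\,\omega_p(|x-x'|)\quad\text{for all }x,x'. \tag{$R_p$}$$

**Proposition 1.** *Let $b\ge0$.*

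1. *Let $p>2$ and let $\mathcal B$ be a ball of $\mathbb R^2$. There exist $T>0$ and a $\frac12$-strongly convex function $F\in C^1(\mathbb R^2)$, of class $C^2$ outside its minimizer and satisfying $(R_p)$, such that for every $x_0\in\mathcal B$:*
   - *(1) has uncountably many solutions on $[0,T]$;*
   - *for every admissible $(\alpha_n)$, the curves $x^h$ do not converge pointwise on $[0,T]$ as $h\to0$.*
2. *If $F\in C^1(\mathbb R^d)$ is convex, bounded below and satisfies $(R_2)$, then for every $x_0$ the solution of (1) is unique. For every admissible $(\alpha_n)$, the curves $x^h$ converge to it locally uniformly.*

The new statement is the first point. We know of no earlier example of this kind with a finite convex function and a set of starting points of positive measure. The second point is the known Osgood argument for second order equations, as used by Miot [13], and it shows that the exponent is sharp.

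The example extends to every dimension $d\ge2$ by adding a quadratic in the other variables. It also covers FISTA with step $s$, a gradient step on $\frac14|x|^2$ and a proximal step on $F-\frac14|x|^2$, since this is (2) with $h^2=s/(1-s/2)$. We do not treat a fully explicit step on $F$.

The construction goes as follows. Near the minimizer, a parametric resonance drives a hypersurface of trajectories onto an axis in finite time. The difficulty is to place a whole open family of trajectories started at rest inside this hypersurface. They arrive with different speeds, and $F$ cannot depend on the speed or on time. We do this by inverting a Radon transform within a Nash–Moser iteration [12, 14], a combination that Guillemin used to construct Zoll surfaces [10]. A second resonance then lets the trajectories leave the axis. A winding number and a shooting argument of Ważewski type [17] show that FISTA selects none of the continuations.

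Section 2 builds the function, and Section 3 proves Proposition 1.

## 2 Preliminaries

For $F\in C^1$, a solution of (1) is a $C^1$ curve with $x(0)=x_0$ and

$$\dot x(t)=-\int_0^t(s/t)^b\,\nabla F(x(s))\,ds. \tag{3}$$

It is unique as long as it stays in a region where $\nabla F$ is locally Lipschitz. Set $v_n=(x_n-x_{n-1})/h$, and let $v^h$ be the piecewise affine curve with $v^h(nh)=v_n$. Then (2) reads

$$v_{n+1}=\alpha_nv_n-h\nabla F(x_{n+1}). \tag{4}$$

**Lemma 1.** *Let $F$ be convex, $C^1$ and bounded below. On $[0,T]$, the curves $(x^h,v^h)$, $0<h\le1$, are uniformly bounded and uniformly Lipschitz, and they depend continuously on $h$. Their limit points as $h\to0$ form a connected set, and each of them is $(x,\dot x)$ for a solution $x$ of (1).*

*Proof.* Convexity and (4) show that $F(x_n)+\frac12|v_n|^2$ is non-increasing. So $v_n$, $x_n$ and $\nabla F(x_n)$ are bounded on bounded time intervals. Then $|v_n|\le Cnh$ and $1-\alpha_n\le C/n$ give $|v_{n+1}-v_n|\le Ch$.

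We have $v_n=-h\sum_{k=1}^n\alpha_k\cdots\alpha_{n-1}\nabla F(x_k)$. The products lie in $[0,1]$, and they tend to $(s/t)^b$ when $kh\to s>0$ and $nh\to t$. Hence limit points satisfy (3). Continuity in $h$ follows from that of the proximal map. Finally, the limit set of a continuous path with relatively compact range is connected. ∎

### Notations

We fix $p>2$, and $\nu\ge1$ such that $2+2/\nu\le p$. Points of the plane are written $x=(u,\varepsilon y)$, where $\varepsilon>0$ will be small. For the potential $\frac12u^2+\varepsilon^2\big(\frac12a(u)y^2-f(u)y\big)$, the equation in (1) is

$$\ddot u+\frac bt\dot u+u=-\varepsilon^2\Big(\frac12a'(u)y^2-f'(u)y\Big),\qquad \ddot y+\frac bt\dot y+a(u)y=f(u). \tag{5}$$

This system also makes sense for $\varepsilon=0$. We now describe $a$ and $f$.

*The initial zone.* Let $j$ solve $\ddot j+\frac bt\dot j+j=0$ with $j(0)=1$ and $\dot j(0)=0$. This Bessel function has a first zero $t_*$, and $\dot j<0$ on $(0,t_*]$. Put

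$$\ell=1/|\dot j(t_*)|,\qquad \bar u=-\ell j,\qquad \kappa=j/\dot{\bar u}.$$

Thus $\bar u$ increases and reaches $0$ with speed $1$. The function $\kappa$ is positive and not constant on $(0,t_*)$, so we can fix $0<t_1<t_2<t_3<t_*$ with $\dot\kappa\ne0$ on $[t_1,t_3]$. We take $K\ge1$ so large that $Y(t)=j(Kt)$ has the two following properties.

- **(K1)** $Y$ has at least three zeros in $(t_1,t_2)$, and $\kappa(\dot Y^2+K^2Y^2)>(\dot\kappa-\frac bt\kappa)Y\dot Y$ on $[t_1,t_2]$.
- **(K2)** $V=t^{-b}\frac{d}{dt}(t^b\kappa Y)$ does not solve $\ddot V+\frac bt\dot V+K^2V=0$ on $(t_2,t_3)$.

The inequality in (K1) follows from $2K|Y\dot Y|\le\dot Y^2+K^2Y^2$. For (K2), observe that at a zero of $\dot Y$ in $(t_2,t_3)$ the left-hand side equals $(-2\dot\kappa K^2+O(1))Y$, which is not zero.

*The resonant zone.* Set

$$A(\tau)=1+\tfrac12\sin2\tau-\tfrac1{16}\sin^4\tau\ \ge\ \tfrac7{16},\qquad \tau(u)=\begin{cases}|u|^{-\nu}&\text{if }u<0,\\ u^{-4\nu-4}&\text{if }u>0.\end{cases}$$

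The equation $z''+Az=0$ has the solution $e^{-\tau/8+\sin(2\tau)/16}\sin\tau$, of von Neumann–Wigner type. By Floquet's theorem [9], there is a smooth periodic invertible matrix $B(\tau)$ such that $\xi=B(\tau)(z,z')$ satisfies $\xi'=\Lambda\xi$, where $\Lambda=\operatorname{diag}(-\frac18,\frac18)$. We use the maximum norm for $\xi$.

Suppose that $a=\tau'(u)^2A(\tau(u))$ and $f=0$ for $0<|u|\le r$. Put $c=\dot u$ and $\xi=B(\tau)\big(y,\dot y/\tau'(u)\big)$. With $\tau$ as variable, (5) gives

$$\frac{dy}{d\tau}=\frac1c\,\frac{\dot y}{\tau'},\qquad \frac d{d\tau}\frac{\dot y}{\tau'}=-\frac Ac\,y-\Big(\frac b{tc\tau'}+\frac{\tau''}{\tau'^2}\Big)\frac{\dot y}{\tau'}.$$

Therefore, for $t\ge t_*/2$, $|c-1|\le\frac12$ and $|u|\le1$,

$$\frac{d\xi}{d\tau}=\big(\Lambda+E(\tau,t,c)\big)\xi,\qquad |E|\le C(|c-1|+|u|). \tag{6}$$

We fix $c_*>0$, and then $r<|\bar u(t_3)|$, so small that:

- $|E|\le\frac1{128}$ when $|c-1|\le c_*$ and $|u|\le r$;
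- $\tau'^2A>1$ when $0<|u|\le r$;
- $t>t_*/2$ and $|\dot{\bar u}-1|<c_*/2$ while $\bar u$ runs through $[-r,0]$.

*The coefficients.* Let $\tilde a\ge1$ be smooth on $\mathbb R\setminus\{0\}$. We require that it equal $K^2$ on $[-2\ell,\bar u(t_3)]$, equal $\tau'^2A(\tau)$ for $0<|u|\le r$, and equal $1$ for large $|u|$. Let $\chi_1\ge0$ be a nonzero bump function supported in $(\bar u(t_3),-r)$. We take

$$a=\tilde a+\mu_3\chi_1,\qquad f=\mu_1f_1+\mu_2f_2,$$

where $\mu_3>0$ and $f_1,f_2\in C_c^\infty\big((\bar u(t_2),\bar u(t_3))\big)$ will be chosen in Lemma 3.

### A hypersurface of trajectories that reach the origin

A solution of (5) that crosses $u=-r$ is determined by its data $(t^0,c^0,\xi_1^0,\xi_2^0)$ at the crossing. Let $(\bar t,\bar c)$ be the crossing time and speed of $\bar u$.

**Lemma 2.** *Let $\bar\xi\in\mathbb R$. There is a smooth function $\Xi(t^0,c^0,\xi_1^0,\varepsilon)$ near $(\bar t,\bar c,\bar\xi,0)$ with the following property. If*

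$$\Psi:=\xi_2^0-\Xi(t^0,c^0,\xi_1^0,\varepsilon)$$

*vanishes, then the solution reaches $u=0$ at a time $t_\circ\in(t_*/2,t_*+1)$. From the crossing until $t_\circ$, it satisfies $|\dot u-1|\le\frac34c_*$ and $|\xi|\le Ce^{-\tau/16}$, with a uniform constant $C$. In particular $(y,\dot y)\to0$ as $t\to t_\circ$.*

*For $\varepsilon=0$, the function $\Xi$ is linear in $\xi_1^0$ and does not depend on $\bar\xi$.*

*Proof.* Let $\tau^0=\tau(-r)$. We look for continuous functions of $\tau\ge\tau^0$ such that $t$, $c$ and $e^{\tau/16}\xi$ are bounded and

$$t=t^0+\int_{-r}^{u}\frac{du}c,\qquad c=c^0-\int_{-r}^{u}\Big(\frac bt+\frac{u+\frac12\varepsilon^2a'(u)y^2}{c}\Big)du,$$

$$\xi_1=e^{-(\tau-\tau^0)/8}\xi_1^0+\int_{\tau^0}^\tau e^{-(\tau-s)/8}(E\xi)_1\,ds,\qquad \xi_2=-\int_\tau^\infty e^{(\tau-s)/8}(E\xi)_2\,ds.$$

This is a smooth equation in a Banach space. Indeed $a'$ grows polynomially in $\tau$, $y^2$ decays exponentially, and the derivatives of $E$ in $(t,c)$ are bounded.

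For $\varepsilon=0$, the first two equations do not involve $\xi$. They are solved by the time and speed of $\bar u$ when $(t^0,c^0)=(\bar t,\bar c)$, and their linearization is the identity plus a Volterra operator on $[-r,0]$. The last two equations are linear in $\xi$, with an integral operator of norm at most $16\sup|E|\le\frac18$. So they have a unique solution, which is linear in $\xi_1^0$.

The full linearization is block triangular and invertible. We apply the implicit function theorem and set $\Xi=\xi_2(\tau^0)$. ∎

We now make the solutions started at rest tangent to $\{\Psi=0\}$. Let $W(u_0,y_0)$ be the value of $\Psi$ on the solution of (5) that starts at rest from $(u_0,y_0)$.

**Lemma 3.** *There are $f_1$, $f_2$, $\bar\xi$ and a continuous map $\varepsilon\mapsto(\mu_1,\mu_2,\mu_3)$ such that, for small $\varepsilon\ge0$, both $W$ and $\nabla W$ vanish at $(-\ell,1)$.*

*Proof.* Let first $\varepsilon=0$, so that $u=u_0j(t)$. Consider the equation for $y$ with $f=0$. Let $Y^-(t,u_0)$ be its solution started at rest from $1$. Let $Y^+(t,u_0)$ be its solution with $\xi_1^0=1$ and $\Psi=0$.

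The function $\Psi$ and the Wronskian $t^b(\dot yY^+-y\dot Y^+)$, taken at the crossing, are linear forms in $(y,\dot y)$ with the same kernel. Hence, up to a smooth nonzero factor that depends only on $u_0$,

$$W=y_0M(u_0)+I_f(u_0),$$

where

$$M=t^b(\dot Y^-Y^+-Y^-\dot Y^+),\qquad I_f(u_0)=\int t^b\,Y^+(t,u_0)\,f(u_0j(t))\,dt.$$

As $\mu_3\to\infty$, Sturm comparison shows that the Prüfer angle of $Y^-(\cdot,-\ell)$ at the crossing tends to infinity. The data of $Y^+$ at the crossing do not depend on $\mu_3$. So $M(-\ell)=0$ for some $\mu_3>0$. For this value and $u_0=-\ell$, we have $Y^+=k_0Y^-$ with $k_0\ne0$, and

$$\partial_{\mu_3}M(-\ell)=-k_0\int t^b\chi_1(\bar u)\,(Y^-)^2\,dt\ne0.$$

On $(t_2,t_3)$ we have $Y^-=Y$ and $jf'(\bar u)=\kappa\frac d{dt}f(\bar u)$. An integration by parts gives

$$I_f(-\ell)=k_0\int t^b\,Yf(\bar u)\,dt,\qquad I_f'(-\ell)=\int t^b\big(\partial_{u_0}Y^+-k_0V\big)f(\bar u)\,dt.$$

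On this interval $a=K^2$, so $Y$ and $\partial_{u_0}Y^+$ both solve the equation in (K2). Since $V$ does not, these two linear forms in $f$ are independent. We choose $f_1,f_2$ dual to them.

At $(-\ell,1)$, the pair $(W,\partial_{u_0}W)$ is now an invertible affine function of $(\mu_1,\mu_2)$. The derivative $\partial_{y_0}W$ depends only on $\mu_3$, and it has a simple zero. So the map $(\mu_1,\mu_2,\mu_3)\mapsto(W,\nabla W)$ has a nondegenerate zero. Let $\bar\xi$ be the value of $\xi_1^0$ on the corresponding solution. By the implicit function theorem, the zero persists for small $\varepsilon$. ∎

We denote by $\bar x$ the solution started at rest from $(u_0,y_0)=(-\ell,1)$. It equals $(\bar u,\varepsilon Y)$ on $[0,t_2]$.

### A convex potential

Set $\rho(u)=\rho_0e^{-\tau(u)/32}$. By Lemma 2, we can fix $\rho_0$, independently of small $\varepsilon$, so that $|y|\le\rho(u)/2$ along $\bar x$ and along the nearby solutions with $\Psi=0$.

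Let $H$ be smooth and even, with $0\le H''\le1$, $H(z)=z^2/2$ for $|z|\le1$, and $H''(z)=0$ for $|z|\ge2$. Let $\chi_2\in C_c^\infty(\mathbb R;[0,1])$ equal $1$ on $[-1,1]$. Define

$$G(u,y)=(a-1)\rho^2H(y/\rho)-fy,\qquad F_0(x)=\tfrac12|x|^2+\varepsilon^2\chi_2(\varepsilon y)\,G(u,y),$$

with $G(0,y)=0$. If $\varepsilon\rho_0<1$, the dynamics of $F_0$ in the zone $|y|\le\rho(u)$ are exactly (5). To the right of the support of $f$, and for $\varepsilon|y|\le1$, the second component of $\nabla F_0$ is $\varepsilon\Gamma$, where

$$\Gamma(u,y)=y+(a-1)\rho\,H'(y/\rho),\qquad \Gamma(0,y)=y. \tag{7}$$

**Lemma 4.** *For small $\varepsilon>0$, the function $F_0$ is $C^1$, smooth outside $0$ and $\frac34$-strongly convex. It satisfies $\nabla F_0(0)=0$ and $(R_p)$.*

*Proof.* The derivatives of $a$ and of $\log\rho$ grow at most polynomially as $u\to0$, while $\rho$ is flat at $0$. The functions $H'$, $zH''$ and $z^2H''$ are bounded. Therefore

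$$|G|+|G_u|+|G_{uu}|\le C(1+|y|),\qquad |G_y|+|G_{uy}|\le C,$$

and these five functions tend to $0$ as $u\to0$, locally uniformly in $y$. Near a point $(0,y)$ with $y\ne0$, the function $H$ is evaluated where it is affine, so $G$ is smooth there. This gives the regularity and $\nabla F_0(0)=0$.

Outside $0$, uniformly,

$$\nabla^2F_0=I+\operatorname{diag}(0,\chi_2G_{yy})+O(\varepsilon),\qquad G_{yy}=(a-1)H''(y/\rho)\ge0.$$

Strong convexity follows. If $G_{yy}\ne0$, then $|y|\le2\rho$, that is $\tau\le32\log(2\rho_0/|y|)$. Since $a\le C(1+\tau^{2+2/\nu})$, we get $G_{yy}\le C\log^p(e+1/|y|)$. Integrating the Hessian along a horizontal and a vertical segment gives $(R_p)$. ∎

From now on $\varepsilon>0$ is fixed and small. In particular we require that $\bar x$ has $\dot u>0$ up to the origin and lies to the right of the support of $f$ at time $t_3$. We also require that $\partial_{y_0}(y,\dot y)(t_3)\ne0$ along $\bar x$. All of this holds for $\varepsilon=0$, hence for small $\varepsilon$.

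### From tangency to an open set

We write $D_R$ for the closed disc of radius $R$, and $|\cdot|_k$ for $C^k$ norms. We use the standard interpolation inequalities, and the tame estimates that they imply for products, compositions, inverse maps and flows [12, Part II].

**Lemma 5.** *Let $J\subset(0,\infty)$ be a compact interval. Let $e:J\to\mathbb R^2$ be smooth, with $\det(e,\dot e)\ne0$, and assume that its argument varies by more than $\pi$. Let $\phi$ and $w$ be smooth on $D_3\times J$, and close enough in $C^{12}$ to $e(\theta)\cdot q$ and $\theta^b$ respectively.*

*Then for every $\varphi\in C^\infty(D_1)$ there is a smooth function $\gamma$, supported in $J\times\mathbb R$, such that*

$$\mathcal T\gamma(q):=\int_Jw(q,\theta)\,\gamma\big(\theta,\phi(q,\theta)\big)\,d\theta=\varphi(q)\quad\text{on }D_1,$$

$$|\gamma|_k\le C_k\Big(|\varphi|_{k+5}+\big(|\phi|_{k+12}+|w|_{k+12}\big)|\varphi|_2\Big)\quad\text{for all }k\ge0. \tag{8}$$

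*Proof.* We perturb the filtered back-projection formula. Choose $\chi\in C_c^\infty(\operatorname{int}J)$ such that $\sum_{\theta:\,e(\theta)\parallel z}\chi(\theta)=1$ for every $z\in\mathbb R^2\setminus\{0\}$. Choose a cutoff $\zeta$ supported in $D_2$ and equal to $1$ on $D_1$. For a smooth function $\psi$, set

$$\mathcal R\psi(\theta,s)=\frac{\chi(\theta)\,|\det(e,\dot e)|}{4\pi^2\,\theta^b}\int_{\mathbb R}\Big(\int e^{i\lambda(s-\phi(q',\theta))}\zeta(q')\psi(q')\,dq'\Big)|\lambda|\,d\lambda.$$

Since $\nabla_q\phi$ does not vanish, integrations by parts in $q'$ give

$$|\mathcal R\psi|_k\le C_k\big(|\psi|_{k+3}+|\phi|_{k+4}|\psi|_0\big). \tag{9}$$

We compute $\mathcal T\mathcal R$ by Kuranishi's change of variables. Write $\phi(q,\theta)-\phi(q',\theta)=\tilde e\cdot(q-q')$, where $\tilde e(q,q',\theta)$ is the mean of $\nabla_q\phi$ on the segment $[q',q]$. The vector $\tilde e$ is close to $e(\theta)$, together with its derivatives. Put $z=\lambda\tilde e$, so that $dz=|\lambda|\,|\det(\tilde e,\partial_\theta\tilde e)|\,d\lambda\,d\theta$. The substitution is justified by inserting a cutoff in $\lambda$, which is removed after integrating by parts in $q'$. We find

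$$\zeta\,\mathcal T\mathcal R\psi=\zeta^2\psi+\operatorname{Op}(\mathsf k)\psi,\qquad \operatorname{Op}(\mathsf k)\psi(q)=\frac1{4\pi^2}\iint e^{iz\cdot(q-q')}\,\mathsf k(q,q',z)\,\psi(q')\,dq'\,dz,$$

with

$$\mathsf k=\zeta(q)\zeta(q')\Bigg(\sum_{\theta:\ \tilde e(q,q',\theta)\parallel z}\chi(\theta)\,\frac{w(q,\theta)\,|\det(e,\dot e)|}{\theta^b\,|\det(\tilde e,\partial_\theta\tilde e)|}-1\Bigg).$$

Let $\|\mathsf k\|_k=\sup_z|\mathsf k(\cdot,\cdot,z)|_k$. The roots $\theta$ in the sum are simple and bounded in number, and $\mathsf k=0$ in the unperturbed case. So $\|\mathsf k\|_7$ is small, and $\|\mathsf k\|_k\le C_k(1+|\phi|_{k+2}+|w|_k)$.

The Fourier transform of $\mathsf k$ in $(q,q')\in\mathbb R^4$ is bounded by $C\|\mathsf k\|_5(1+|\cdot|)^{-5}$, which is integrable. Thus $\operatorname{Op}(\mathsf k)$ is an integral of bounded Fourier multipliers composed with modulations. Its norm on $L^2$ is at most $C\|\mathsf k\|_5\le\frac12$.

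Extend $\varphi$ to a function supported in $D_2$, by an operator that is bounded in every $C^k$ norm. Solve $\psi+\operatorname{Op}(\mathsf k)\psi=\varphi$ in $L^2$. We have

$$\partial\operatorname{Op}(\mathsf k)\psi=\operatorname{Op}(\mathsf k)\partial\psi+\operatorname{Op}\big((\partial_q+\partial_{q'})\mathsf k\big)\psi.$$

Difference quotients then show that $\psi\in H^k$ for all $k$, with

$$\|\psi\|_{H^k}\le C_k\Big(|\varphi|_k+\sum_{i=1}^k\|\mathsf k\|_{i+5}\|\psi\|_{H^{k-i}}\Big).$$

By interpolation and Young's inequality, $\|\psi\|_{H^k}\le C_k(|\varphi|_k+\|\mathsf k\|_{k+5}|\varphi|_0)$.

Take $\gamma=\operatorname{Re}\mathcal R\psi$. It solves the equation where $\zeta=1$. The estimate (8) follows from (9) and the embedding $H^{k+2}\subset C^k$. ∎

**Proposition 2.** *There are a function $P\in C^2_c(\mathbb R^2)$, supported in $\{\bar u(t_1)<u<\bar u(t_2)\}$, and a nonempty open set $U$ such that $F=F_0+P$ is $\frac12$-strongly convex and the following holds for every $x_0\in U$.*

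1. *The solution of (1) is unique until a time $t_\circ\in(t_3,t_*+1)$. At this time $x=0$ and $\dot x=(c,0)$, with $|c-1|<c_*$.*
2. *On $[t_3,t_\circ]$ it lies to the right of the supports of $f$ and $P$, with $\dot u>0$ and $|y|\le\rho(u)$.*
3. *We have $(y,\dot y)(t_3)\ne0$, and $y$ changes sign infinitely often in $(t_3,t_\circ)$.*

*Proof.* **The target.** Near $\bar x([0,t_2])$, the function $F_0$ is quadratic. On $[t_1,t_2]$, its trajectories close to $\bar x$ are

$$X(t,q,\beta)=\big((q_1-\ell)\,j+\beta_1k_1,\ (q_2+\varepsilon)\,Y+\beta_2k_2\big),\qquad q,\beta\in\mathbb R^2\text{ small}.$$

Here $k_1$ and $k_2$ are second solutions of the equations of $j$ and $Y$, normalized by $t^b(j\dot k_1-k_1\dot j)=t^b(Y\dot k_2-k_2\dot Y)=1$. The solution started at rest from $x_0$ has $\beta=0$ and $q=x_0-\bar x(0)$.

Continuing these trajectories by (5), we regard $\Psi$ as a smooth function of $(q,\beta)$. Its differential does not vanish, because the crossing data are local coordinates on the set of trajectories. By Lemma 3, $\Psi(0)=0$ and $\nabla_q\Psi(0)=0$. Hence $\nabla_\beta\Psi(0)\ne0$.

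By the method of characteristics, there is a smooth function $S$ near $0$ such that

$$\Psi(q,\nabla S(q))=0,\qquad\nabla S(0)=0,$$

and $S=0$ on a line through $0$ transversal to $\nabla_\beta\Psi(0)$. Differentiating the equation gives $\nabla^2S(0)\nabla_\beta\Psi(0)=0$. With the condition on the line, this forces $\nabla^2S(0)=0$. So $S(q)=O(|q|^3)$.

We look for $P$ that carries a piece of the plane $\{\beta=0\}$ onto the surface $\{\beta=\nabla S(q)\}$ between the times $t_1$ and $t_2$.

**The equation for $P$.** By variation of constants, a trajectory of $F_0+P$ is $X(t,q(t),\beta(t))$, where

$$\dot q=\partial_\beta\mathcal H,\qquad\dot\beta=-\partial_q\mathcal H,\qquad\mathcal H=t^bP(X(t,q,\beta)).$$

Near the arc $\bar x([t_1,t_2])$ we use the coordinates $\theta=\bar u^{-1}(u)$ and $\sigma=\varepsilon(y-Y(\theta))$. At $(q,\beta)=0$,

$$\nabla_q\,\sigma(X(t,q,\beta))=e(t):=(-\varepsilon\kappa\dot Y,\,Y).$$

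The inequality in (K1) says that $\det(e,\dot e)<0$. By the three zeros of $Y$, the argument of $e$ varies by more than $\pi$ on some compact interval $J\subset(t_1,t_2)$.

Let $\chi_3\in C_c^\infty((t_1,t_2)\times\mathbb R)$ equal $1$ on $J\times[-s_0,s_0]$, where $s_0=1+3\max|e|$. We look for $P$ in the form

$$P=\delta^2(\chi_3g)(\theta,\sigma/\delta),$$

with $\delta>0$ small and $g$ a function on $\mathbb R^2$. Then $|P|_2\le C|g|_2$, uniformly in $\delta$.

Replace $(q,\beta)$ by $(\delta q,\delta\beta)$. The Hamiltonian becomes $\mathcal H_\delta=t^b(\chi_3g)(\Theta_\delta,\Sigma_\delta)$, where

$$\Theta_\delta=\theta\big(X(t,\delta q,\delta\beta)\big),\qquad\Sigma_\delta=\delta^{-1}\sigma\big(X(t,\delta q,\delta\beta)\big).$$

These functions are smooth up to $\delta=0$, with $\Theta_0=t$ and $\Sigma_0(t,q,0)=e(t)\cdot q$. Therefore all the constants below are uniform in small $\delta$. The target becomes $S_\delta(q)=\delta^{-2}S(\delta q)$, which is $O(\delta)$ in every $C^k(D_1)$.

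For $|g|_2$ small, the map $q(t_1)\mapsto q(t_2)$ along the orbits with $\beta(t_1)=0$ is $C^1$-close to the identity on $D_4$. So each $q\in D_3$ is the endpoint $q(t_2)$ of exactly one of these orbits. Let

$$\mathcal S(g)(q)=\int_{t_1}^{t_2}\big(\beta\cdot\dot q-\mathcal H_\delta\big)\,dt$$

be its action. The first variation formula gives

$$\nabla\mathcal S(g)=\beta(t_2),\qquad D\mathcal S(g)\gamma=-\int_{t_1}^{t_2}t^b\,(\chi_3\gamma)(\Theta_\delta,\Sigma_\delta)\,dt. \tag{10}$$

It is thus enough to solve $\Phi(g):=\mathcal S(g)-S_\delta=0$ on $D_1$.

Along an orbit, $d\Theta_\delta/dt=1+O(\delta)$, so we can take $\theta=\Theta_\delta$ as the variable in (10). For $\gamma$ supported in $J\times\mathbb R$, we get $D\Phi(g)\gamma=-\mathcal T\gamma$, where $\phi$ is the value of $\Sigma_\delta$ and $w=t^b\,dt/d\theta$. The tame estimates for flows and inverse maps give

$$|\phi|_k+|w|_k+|\Phi(g)|_k\le C_k(1+|g|_{k+2}). \tag{11}$$

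Let $m=14$. When $\delta+|g|_m$ is small, $\phi$ and $w$ satisfy the hypothesis of Lemma 5. For smooth $g$ in this range, there is then a function $\gamma$ such that

$$D\Phi(g)\gamma=-\Phi(g),\qquad|\gamma|_0\le C|\Phi(g)|_m,\qquad|\gamma|_k\le C_k(1+|g|_{k+m}). \tag{12}$$

Replacing $g$ by $g+g'$, within the same range, moves the orbits by $O(|g'|_1)$. So (10) also gives

$$|D\Phi(g)g'|_0\le C|g'|_0,\qquad|\Phi(g+g')-\Phi(g)-D\Phi(g)g'|_0\le C|g'|_1^2. \tag{13}$$

**The iteration.** Let $L=10m(1+3m)$. Let $\Pi_N$ be the usual smoothing operators by convolution, which satisfy

$$|\Pi_N\gamma|_{k+i}\le C_{k,i}N^i|\gamma|_k,\qquad|\gamma-\Pi_N\gamma|_0\le CN^{-L}|\gamma|_L.$$

Put $N_{i+1}=N_i^{3/2}$, $g_0=0$ and $g_{i+1}=g_i+\Pi_{N_i}\gamma_i$, where $\gamma_i$ is given by (12). We take $N_0$ large, and then $\delta$ so small that $|\Phi(0)|_0=|S_\delta|_0\le N_0^{-1}$. We prove by induction that

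$$|\Phi(g_i)|_0\le N_i^{-1},\qquad1+|g_i|_{L+m}\le N_i^{3m}.$$

If this holds at rank $i$, then $|\Phi(g_i)|_L+|\gamma_i|_L\le CN_i^{3m}$ by (11) and (12). Interpolating twice between the orders $0$ and $L$, we get

$$|\Phi(g_i)|_m\le CN_i^{-9/10},\qquad|\gamma_i|_m\le CN_i^{-4/5}.$$

Hence $|g_{i+1}|_m\le C\sum_kN_k^{-4/5}$ stays as small as we wish. By (13),

$$|\Phi(g_{i+1})|_0\le CN_i^{-8/5}+CN_i^{3m-L}\le N_{i+1}^{-1}.$$

Moreover $1+|g_{i+1}|_{L+m}\le CN_i^{4m}\le N_{i+1}^{3m}$. This closes the induction.

The sequence $(g_i)$ converges in $C^m$ to a function $g$ with $\Phi(g)=0$. For $N_0$ large, we have $\nabla^2P\ge-\frac14I$, so $F$ is $\frac12$-strongly convex.

**Conclusion.** The orbits that end above the interior of $D_1$ come from a nonempty open set of starting points. For small $\delta$, they avoid the support of $P$ before $t_1$ and after $t_2$. At time $t_2$ they lie on $\{\beta=\nabla S(q)\}\subset\{\Psi=0\}$, in the unscaled variables, and they are close to $\bar x$. Lemma 2 and the choice of $\rho_0$ give the first two points. Uniqueness holds until $t_\circ$ because $F$ is $C^2$ outside $0$.

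On the surface $\{\beta=\nabla S(q)\}$, the derivative of $(y,\dot y)(t_3)$ with respect to $q_2$ is not zero near $q=0$. So $(y,\dot y)(t_3)\ne0$ for a nonempty open subset $U$ of these starting points. For $x_0\in U$, the function $y$ is a nonzero solution of $\ddot y+\frac bt\dot y+a(u(t))y=0$ on $[t_3,t_\circ)$. Near $t_\circ$ we have $a(u(t))\ge C^{-1}(t_\circ-t)^{-4}$, and Sturm comparison gives infinitely many simple zeros. ∎

## 3 Proof of Proposition 1

We begin with the second point. Let $x,\tilde x$ be two solutions, and set

$$z(t)=C\int_0^t\!\!\int_0^s\omega_2(|x-\tilde x|).$$

By (3), $|x-\tilde x|\le z$. Hence $\ddot z\le C\omega_2(z)$ and $\dot z\ge0$, which give $\dot z^2\le2Cz\,\omega_2(z)$. Thus $\dot z\le C'z\log(e^2+1/z)$, and $z=0$ by Osgood's lemma. The convergence of $x^h$ follows from Lemma 1.

For the first point, take $F$ and $U$ from Proposition 2, and $T=t_*+1$. By Lemma 4, $F$ has the required regularity, and its minimizer is $0$. The substitution $F\mapsto R^2F((\cdot-x_c)/R)$ preserves these properties, up to the constant in $(R_p)$ and the position of the minimizer. It maps solutions and iterates by $x\mapsto x_c+Rx$. Since $x_c+RU$ can be made to contain $\mathcal B$, it is enough to treat $x_0\in U$.

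It is also enough to prove that $x^h$ does not converge. Indeed, by Lemma 1, its limit set is then a connected set of solutions with more than one element, and so it is uncountable.

Suppose that $x^h$ converges pointwise on $[0,T]$. By Lemma 1, $(x^h,v^h)$ converges uniformly to $(x,\dot x)$ for a solution $x$. Fix $T_1\in(t_\circ,T)$ such that $0<u<r$, $|\dot u-1|<c_*$ and $\varepsilon|y|<1$ on $(t_\circ,T_1]$.

Write $x_n=(u_n,\varepsilon y_n)$, $\eta_n=(y_n-y_{n-1})/h$ and $Z_n=(y_n,\eta_n)$. Let $u^h$ and $Z^h=(y^h,\eta^h)$ be the interpolants. Let $h$ be small, and consider the steps that meet $[t_3,T_1]$. For these steps, $u_{n+1}-u_n$ is comparable to $h$, and (4) and (7) give

$$Z_n=Q_nZ_{n+1},\qquad Q_n=\begin{pmatrix}1&-h\\ha_{n+1}/\alpha_n&1/\alpha_n\end{pmatrix}. \tag{14}$$

Here $\Gamma(u_n,y_n)=a_ny_n$ and $1\le a_n\le a(u_n)$, with the convention $a(0)=1$. We have $a_n=a(u_n)$ when $|y_n|\le\rho(u_n)$.

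On such a step, $Z^h=((1-s)I+sQ_n)Z_{n+1}$ with $s\in[0,1]$, and this matrix has determinant at least $1$. Since $Z^h(t_3)$ has a nonzero limit, $Z^h$ does not vanish on $[t_3,T_1]$.

We now make three observations.

**1. The vector $Z^h(T_1)$ takes every direction for arbitrarily small $h$.**

Let $\vartheta(h,t)$ be a continuous determination of the clockwise angle of $Z^h(t)$. At $t=t_3$, it stays bounded as $h\to0$.

If a segment $[Z_n,Z_{n+1}]$ meets $\{y=0\}$, then $y_ny_{n+1}\le0$, and so $y_{n+1}\eta_{n+1}\ge0$. Therefore

$$\det(Z_{n+1},Z_n)=\frac{ha_{n+1}}{\alpha_n}y_{n+1}^2+\Big(\frac1{\alpha_n}-1\Big)y_{n+1}\eta_{n+1}+h\eta_{n+1}^2>0.$$

So the line $\{y=0\}$ is always crossed clockwise. By Proposition 2, the number of sign changes of $y^h$ tends to infinity as $h\to0$. Hence the continuous function $h\mapsto\vartheta(h,T_1)$ tends to $+\infty$, which proves the claim.

Since $Z^h(T_1)$ converges, it follows that $Z^h(T_1)\to0$.

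**2. The vector $Z^h$ is not too small shortly after the origin.**

Let $r_h=h^{1/(4\nu+6)}$, and let $t_h$ be the time in $[t_3,T_1]$ at which $u^h=r_h$. Set

$$\tau_h=\tau(r_h)=h^{-(2\nu+2)/(2\nu+3)}.$$

Along a sequence $h\to0$, call a quantity *negligible* if it is $O(e^{-c_0\tau_h})$ for some $c_0>0$. We claim that $Z^h(t_h)$ is negligible along no sequence.

Assume the contrary. By the determinant bound, the node that follows $t_h$ is negligible too. We apply (14) backwards from this node.

- While $0\le u_{n+1}\le2r_h$, the difference $|\Gamma-y|\le Ca\rho$ is uniformly negligible. So $|Z_n|\le(1+Ch)|Z_{n+1}|$ up to a negligible term, and $Z_n$ remains negligible.
- There is a bounded number of nodes with $-h\le u_{n+1}<0$. By $(R_p)$, $|\Gamma(u,y)|\le C|y|^{1/2}$ for $|y|\le1$. So $|Z_n|\le C|Z_{n+1}|^{1/2}$, and $Z_n$ remains negligible.
- For the other nodes, $|Z_n|\le\big(1+Ch|u_{n+1}|^{-2\nu-2}\big)|Z_{n+1}|$. The logarithm of the product of these factors is at most

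$$\sum_{k\ge1}\log\big(1+Ch(kh)^{-2\nu-2}\big)\le C'h^{-(2\nu+1)/(2\nu+2)}=o(\tau_h).$$

Thus $Z^h(t_3)\to0$ along the sequence, which contradicts Proposition 2.

**3. The vector $Z^h(t_h)$ is negligible along some sequence.**

On $[t_h,T_1]$, put $\xi=B(\tau)\big(y^h,\eta^h/\tau'(u^h)\big)$. We regard $\xi$ as a function of $\tau=\tau(u^h)$, which increases up to $\tau_h$ as time goes back from $T_1$ to $t_h$.

On this range, $h|\tau'(u^h)|\le Cr_h\to0$. So over one step, $\tau$ changes by $o(1)$, and $\tau'$, $a$, $\rho$ change by factors $1+o(1)$. By (14), $Z^h$ changes by $o(|\xi|)$ in the norm $|y|+|\eta/\tau'|$. Hence there is a constant $c_1>0$ such that $|\xi|\le c_1\rho$ at one point of a step implies $|y_{n+1}|\le\rho(u_{n+1})$. At such a point $a_{n+1}=a(u_{n+1})$, and

$$\dot y^h=\eta^h+o(|\tau'|\,|\xi|),\qquad\dot\eta^h=-\frac bt\eta^h-a(u^h)y^h+o(\tau'^2|\xi|).$$

The computation leading to (6) then gives, for small $h$,

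$$\Big|\frac{d\xi}{d\tau}-\Lambda\xi\Big|\le\frac{|\xi|}{64}\quad\text{almost everywhere on }\{|\xi|\le c_1\rho\}. \tag{15}$$

Since $Z^h(T_1)\to0$, we have $|\xi|\le c_1\rho/2$ at time $T_1$.

Let $\mathcal C_\pm=\{\pm\xi_2>|\xi_1|\}$. Let $O_\pm$ be the set of small $h$ for which $\xi$ belongs to $\mathcal C_\pm$ at some time $t\in(t_h,T_1]$, with $|\xi|<c_1\rho$ on $[t,T_1]$. These two sets are open.

By (15), the quantity $\pm\xi_2-|\xi_1|$ increases with $\tau$ in $\mathcal C_\pm$. So $\xi$ cannot leave $\mathcal C_\pm$ while $|\xi|<c_1\rho$, and $O_+$ and $O_-$ are disjoint. The matrix that maps $Z^h(T_1)$ to $\xi$ converges to an invertible matrix. By the first observation, both sets therefore contain arbitrarily small $h$.

An interval is connected, so there is a sequence $h\to0$ outside $O_+\cup O_-$. For these $h$, we have $|\xi_2|\le|\xi_1|$ as long as $|\xi|<c_1\rho$. Then (15) gives

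$$\frac d{d\tau}|\xi_1|\le-\frac7{64}|\xi_1|.$$

Since $\rho=\rho_0e^{-\tau/32}$, the ratio $|\xi|/\rho$ decreases and never reaches $c_1$. At time $t_h$ we obtain $|\xi|\le c_1\rho_0e^{-\tau_h/32}$. So $Z^h(t_h)$ is negligible along this sequence.

The last two observations contradict each other. Hence $x^h$ does not converge, and Proposition 1 is proved. ∎
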